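# Partial versus Full Robustification of Portfolios over Kantorovich Balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

A portfolio problem can be robustified against all distributions in an $\ell_1$ Kantorovich ball around the empirical measure (full robustification), or only against those that reweight the $n$ observed scenarios (partial robustification). We determine the effect of this restriction for i.i.d. scenarios in two regimes.

First, consider the mean–shortfall problem with $d$ assets, a fixed radius, a positive continuous density with sufficiently light tails, and a nondegenerate solution in which $k$ assets carry the largest weight. For $k<d$ the optimal values differ by $(\Gamma+o_P(1))\,n^{-1/(d-k)}$, where $\Gamma>0$ is the value of a finite dimensional concave problem. For $k=d$ they coincide with probability tending to one.

Second, consider the expected return problem on $N$ independent copies of a market with all exponential moments, with radius proportional to $N$ and $n=e^{(\alpha+o(1))N}\gg N$ scenarios. Then partial robustification converges to robustification over a transport ball with relative entropy bound $\alpha$. For i.i.d. continuously distributed assets and a small radius per asset, the difference in value vanishes exactly when $\alpha\ge1$.

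**Keywords:** robust optimization; portfolio selection; Kantorovich distance; expected shortfall; Poisson approximation; relative entropy

## 1 Introduction

This paper compares two ways of protecting a single stage portfolio problem against ambiguity. Both are studied by Wozabal [16].

Write $|x|$ for the $\ell_1$ norm, $\Delta$ for the unit simplex of $\mathbb R^d$ and $\mathbf 1$ for a vector of ones. Let $\xi_1,\dots,\xi_n$ be independent return vectors with law $P$ and mean $\mu$, and let $\hat P_n$ be their empirical measure. With $d_K$ the Kantorovich distance for the cost $|x-y|$ and $\epsilon>0$, put

$$\mathcal B=\{Q: d_K(\hat P_n,Q)\le\epsilon\},\qquad \mathcal B^\circ=\{Q\in\mathcal B: Q(\{\xi_1,\dots,\xi_n\})=1\}.$$

Given a threshold $a$ and a risk bound $R$, the problem of interest is

$$\begin{array}{rl}\displaystyle\max_{w\in\Delta}\ \inf_{Q\in\mathcal A}&\mathbb E_Q(w\cdot X)\\ s.t.&\mathbb E_Q(a-w\cdot X)_+\le R,\quad\forall Q\in\mathcal A.\end{array}\tag{1}$$

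The choice $\mathcal A=\mathcal B$ is the *full* robustification, with value $V_n$. The choice $\mathcal A=\mathcal B^\circ$, which goes back to [12], is the *partial* robustification, with value $V_n^\circ\ge V_n$.

In the experiments of [16], the fully robust portfolios are mostly uniform on a subset of the assets. The partially robust ones hold fewer assets and can violate the shortfall constraint on $\mathcal B$. That paper ends with the expectation that the loss of robustness fades as $n$ grows. We ask how fast this happens, and what partial robustification protects against before it does. The answers are as follows.

i. For fixed $d$, under the density and nondegeneracy assumptions (A1)–(A3) below, the rate is determined by the optimal portfolio. If $k<d$ assets carry the largest weight, then $n^{1/(d-k)}(V_n^\circ-V_n)$ has a positive limit. On the same scale we find the differences between these $k$ weights and, when its multiplier is positive, the violation of the shortfall constraint (Theorem 4.1).

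ii. If $k=d$, the two problems have the same value and solution with probability tending to one (Theorem 4.2).

iii. For many independent copies of a light tailed market, without the shortfall constraint, $\mathcal B^\circ$ acts like a transport ball with an entropy budget of $\log n$ (Theorem 5.1). For $N$ i.i.d. continuously distributed assets and a small radius per asset, the critical number of scenarios is $e^{(1+o(1))N}$ (Corollary 5.1).

The reason for the exponent in (i) is simple. A worst case distribution lowers only the returns of the $k$ assets with the largest weight. A move between two scenarios also changes the other $d-k$ returns, and this wastes part of the budget $\epsilon$.

Section 2 reviews related work and Section 3 puts both problems in a common form. Section 4 treats a fixed number of assets, Section 5 a growing number, and Section 6 concludes. Limits of random quantities are in probability, and "w.h.p." means with probability tending to one.

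## 2 Overview of related work

The full problem is well understood. The bound of [16] on the number of atoms of a worst case distribution was sharpened in [10, 17]. For convex Lipschitz losses, full robustification adds $\epsilon$ times the Lipschitz constant [9, Theorem 6.3]; see also [11], where the uniform portfolio is derived from large ambiguity.

The restriction of ambiguity sets to finitely many points is studied in [3, 7, 8]. These works give upper bounds in terms of how well the points cover a compact support. In dimension $d$ the covering radius is at least of order $n^{-1/d}$. Theorem 4.1 gives a strictly faster rate, its exact constant and the effect on the decision, for an unbounded support.

The closest exact asymptotics are due to Blanchet and Kang [1]. They study the least *squared Euclidean* cost of moving the sample mean to the true mean using only sampled points, and find the order $n^{-1/2-3/(2d+2)}$ for $d\ge3$. Their exponent depends on the ambient dimension alone. We share with them the use of a local Poisson approximation. In our problem, however, mass travels a distance of order one within thin neighborhoods of a $k$-dimensional cone, and the cone is selected by the optimal decision.

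Entropy constrained couplings appear in [4], and ambiguity sets based on entropic transport in [15]. In [2] a log-sum-exp smoothing of a scenario supported problem is used for computation. In these papers entropy is introduced by the modeler, whereas in Theorem 5.1 it arises from the unregularized problem. Our proof uses ideas from lossy source coding: the entropy formula for the best match in a random codebook [5] and the likelihood encoder [14]. The constant in the threshold $e^N$ is the one known for Pareto maxima of random vectors [6].

## 3 Reducing the two problems

For $w\in\Delta$ let $f_0(x)=-w\cdot x$ and $f_1(x)=(a-w\cdot x)_+$. Write $\mu_n$ for the sample mean, $ES_n(w)=\int f_1\,d\hat P_n$ and $ES(w)=\int f_1\,dP$. Partial robustification adds the premiums

$$\Pi_n^r(w)=\max_{Q\in\mathcal B^\circ}\int f_r\,d(Q-\hat P_n),\qquad r=0,1.$$

Both can be expressed through

$$M_i(w,\lambda)=\max_{1\le j\le n}\{w\cdot(\xi_i-\xi_j)-\lambda|\xi_i-\xi_j|\}\ge0 .$$

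**Lemma 3.1.** *We have*

$$\begin{aligned}\Pi_n^0(w)&=\min_{\lambda\ge0}\Big\{\lambda\epsilon+\frac1n\sum_iM_i(w,\lambda)\Big\},\\ \Pi_n^1(w)&=\min_{\lambda\ge0}\Big\{\lambda\epsilon+\frac1n\sum_i\big[(a-w\cdot\xi_i+M_i(w,\lambda))_+-(a-w\cdot\xi_i)_+\big]\Big\}.\end{aligned}\tag{2}$$

*Proof.* Linear programming duality for the transportation plan gives, for every $f$,

$$\max_{Q\in\mathcal B^\circ}\int f\,dQ=\min_{\lambda\ge0}\Big\{\lambda\epsilon+\frac1n\sum_i\max_j\big(f(\xi_j)-\lambda|\xi_i-\xi_j|\big)\Big\}.\tag{3}$$

The first formula is the case $f=f_0$. For $f_1=\max(0,a+f_0)$, interchange the two maxima and note that the branch $0$ is maximized by $j=i$. □

Consistency needs only one remote scenario for each asset.

**Lemma 3.2.** *Let $w\in\Delta$, $w_l=\|w\|_\infty$, $T\ge\epsilon$ and $y\in\mathbb R^d$. Put $S=|y+Te_l|+\frac1n\sum_i|\xi_i|$. Some $Q\in\mathcal B$ supported on $\{\xi_1,\dots,\xi_n,y\}$ satisfies*

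$$\int f_r\,d(Q-\hat P_n)\ge\epsilon\|w\|_\infty-\frac{2\epsilon(S+|a|)}T,\qquad r=0,1.\tag{4}$$

*Consequently both premiums for $\mathcal B$ equal $\epsilon\|w\|_\infty$. If $P$ has full support and a finite mean, then $\Pi_n^r(w)\to\epsilon\|w\|_\infty$ uniformly on $\Delta$.*

*Proof.* Take $Q=(1-p)\hat P_n+p\delta_y$ with $p=\epsilon/(T+S)$. Then $Q\in\mathcal B$ and $f_r(y)-\int f_r\,d\hat P_n\ge w_lT-S-2|a|$, which gives (4). No premium exceeds $\epsilon\|w\|_\infty$, because $f_r$ is $\|w\|_\infty$-Lipschitz.

For $\mathcal B$, take $y=-Te_l$ and let $T\to\infty$. For $\mathcal B^\circ$, note that for each fixed $T$ there is w.h.p. a scenario within distance one of each of the points $-Te_1,\dots,-Te_d$. □

The Lagrangians of the full and the partial problem are therefore

$$\begin{aligned}\mathcal L_n(w,\eta)&=w\cdot\mu_n-\eta(ES_n(w)-R)-(1+\eta)\epsilon\|w\|_\infty,\\ \mathcal L_n^\circ(w,\eta)&=w\cdot\mu_n-\eta(ES_n(w)-R)-\Pi_n^0(w)-\eta\,\Pi_n^1(w).\end{aligned}$$

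For $\eta\ge0$ both are concave in $w$.

## 4 A fixed number of assets

In this section $d$ and $\epsilon$ are fixed. The population version of (1) is

$$\max_{w\in\Delta}\{w\cdot\mu-\epsilon\|w\|_\infty:\ ES(w)+\epsilon\|w\|_\infty\le R\}.\tag{5}$$

Denote its Lagrangian by $\mathcal L$. We make three assumptions.

**(A1)** $P$ has a continuous density with $0<\rho(x)\le C(1+|x|)^{-2d-2}$ on $\mathbb R^d$.

**(A2)** Problem (5) has a strictly feasible point and a unique multiplier $\eta^*\ge0$, and $\mathcal L(\cdot,\eta^*)$ has a unique maximizer $w^*$ on $\Delta$.

Put $L=\|w^*\|_\infty$, $K=\{l:w^*_l=L\}$, $k=\#K$ and $m=d-k$. With $g=\mu-\eta^*\nabla ES(w^*)$, define

$$b_l=g_l-\frac1k\sum_{l'\in K}g_{l'}+\frac{(1+\eta^*)\epsilon}k,\qquad l\in K.$$

These numbers sum to $(1+\eta^*)\epsilon$, and they are nonnegative by optimality. The last assumption is strict complementarity.

**(A3)** $b_l>0$ for all $l\in K$.

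**Example:** Let $\tau$ solve

$$\sum_l(\mu_l-\tau)_+=\epsilon.\tag{6}$$

For $w\in\Delta$ we have

$$w\cdot\mu-\epsilon\|w\|_\infty=\tau-\sum_l(\mu_l-\tau)_+(\|w\|_\infty-w_l)-\sum_l(\tau-\mu_l)_+w_l .$$

So for large $R$ the value of (5) is $\tau$. If in addition no $\mu_l$ equals $\tau$, then (A2) and (A3) hold, $w^*$ is uniform on $K=\{l:\mu_l>\tau\}$, and $b_l=\mu_l-\tau$.

In Sections 4.1 and 4.2 we assume (A1)–(A3) and $m\ge1$, and we put $\delta=n^{-1/m}$.

### 4.1 The limit problem

Write a displacement as $z=(s,y)\in\mathbb R^K\times\mathbb R^{K^c}$, and let $s^\pm$ be the positive and negative parts of $s$. Its waste is

$$q(z)=L|z|-w^*\cdot z=2L|s^-|+q(0,y).$$

There is $\kappa>0$ with $q(0,y)\ge\kappa|y|$. The set $\{y:q(0,y)<t\}$ has volume $ct^m$, where

$$c=\frac1{m!}\prod_{l\notin K}\frac{2L}{L^2-(w_l^*)^2}.$$

For $x\in\mathbb R^d$ let $\mathcal N_x$ be a Poisson process on $\mathbb R_+^K\times\mathbb R^{K^c}$ with intensity $\rho(x-(s,0))\,ds\,dy$. For $u\in\mathbb R^K$ put

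$$Z_x(u)=\sup_{(s,y)\in\mathcal N_x}(u\cdot s-q(0,y))_+ .$$

Then $\mathbb P(Z_x(u)\le t)=e^{-I(x,u,t)}$ for $t>0$, where

$$I(x,u,t)=c\int_{\mathbb R_+^K}(u\cdot s-t)_+^m\,\rho(x-(s,0))\,ds .$$

With $A_0=\mathbb R^d$ and $A_1=\{x:w^*\cdot x<a\}$, define

$$\Psi_r(u)=\int_{A_r}\mathbb EZ_x(u)\,dP(x)=\int_{A_r}\int_0^\infty\big(1-e^{-I(x,u,t)}\big)\,dt\,dP(x).$$

These functions are convex and nondecreasing. The sample analogue of $Z_x$ is

$$Z_{n,i}(u)=\max_j\big\{u\cdot(\xi_i-\xi_j)_K^+-q(\xi_i-\xi_j)/\delta\big\}\ge0 .$$

**Lemma 4.1.** *The $\Psi_r$ are finite, $\sup_n\mathbb EZ_{n,1}(u)^2<\infty$ for every $u$, and*

$$\frac1n\sum_i1_{A_r}(\xi_i)Z_{n,i}(u)\to\Psi_r(u)$$

*uniformly on bounded sets.*

*Proof.* Fix $u$ and $T>\|u\|_\infty$. For $t>0$ let

$$E_n(x,t)=\{x-z:\ z=(s,y),\ u\cdot s^+-q(z)/\delta>t\}.$$

Since $n\delta^m=1$, the substitution $z=(s,\delta y)$ gives

$$nP(E_n(x,t))=\int1\{u\cdot s^+-2L|s^-|/\delta-q(0,y)>t\}\,\rho(x-(s,\delta y))\,ds\,dy.\tag{7}$$

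The integrand vanishes unless $T|s|>t$ and $\kappa|y|<T|s|$, and it is at most $C(1+|x_K-s|)^{-2d-2}$. By dominated convergence, (7) tends to $I(x,u,t)$. The same bound gives

$$\int_0^\infty2t\,nP(E_n(x,t))\,dt\le C'\int_{\mathbb R^K}\frac{|s|^{m+2}\,ds}{(1+|x_K-s|)^{2d+2}}\le C''(1+|x|)^{m+2}.\tag{8}$$

The right side is $P$-integrable because $m<d$. A union bound over $j$ now bounds $\mathbb EZ_{n,1}(u)^2$ uniformly in $n$. Fatou's lemma bounds $\int\mathbb EZ_x(u)^2dP(x)$.

Next condition on $\xi_1=x$ and $\xi_2=x'$. Almost surely $x_{K^c}\ne x'_{K^c}$. For large $n$ we then have $x'\notin E_n(x,t)$ and $x\notin E_n(x',t')$. For each fixed $(s,y)$, the point $x-(s,\delta y)$ also lies outside $E_n(x',t')$ for large $n$. Dominated convergence in (7) therefore gives $nP(E_n(x,t)\cap E_n(x',t'))\to0$. It follows that

$$\mathbb P\big(Z_{n,1}(u)\le t,\ Z_{n,2}(u)\le t'\mid \xi_1=x,\ \xi_2=x'\big)\to e^{-I(x,u,t)}e^{-I(x',u,t')}.$$

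Thus, for each $T'$, the exchangeable variables $1_{A_r}(\xi_i)\min(Z_{n,i}(u),T')$ have covariances tending to zero. Their means tend to $\int_{A_r}\mathbb E\min(Z_x(u),T')\,dP(x)$. Chebyshev's inequality gives convergence of their average, and the second moment bounds let us send $T'\to\infty$.

Finally, pointwise convergence in probability of finite convex functions is uniform on bounded sets, by the convexity lemma [13]. □

Let $H=\{v\in\mathbb R^K:\sum_lv_l=0\}$, regarded as a subspace of $\mathbb R^d$. For $v\in H$ define

$$D_r(v)=\min_{\theta\in\mathbb R}\{\Psi_r(v+\theta\mathbf 1)-\epsilon\theta\},\qquad F(v)=b\cdot v-D_0(v)-\eta^*D_1(v).\tag{9}$$

**Lemma 4.2.**

1. *For each $\beta\in(0,\infty)^K$ we have $\Psi_r(u)-\beta\cdot u\to\infty$ as $|u|\to\infty$. In particular the minima in (9) are attained, and the $D_r$ are finite and convex.*
2. *$D_r(v)<\epsilon\max_{l\in K}v_l$ for all $v\in H$.*
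3. *$F$ has a unique maximizer $v^*$, and $\Gamma:=F(v^*)>0$.*

*Proof.* 1. Take closed balls $A\subset A_1$ and $S\subset(0,\infty)^K$. For $x\in A$ the intensity of $\mathcal N_x$ on $S\times\mathbb R^{K^c}$ is bounded below, uniformly in $x$. Let $(s_x,y_x)$ be the point of $\mathcal N_x$ in this set with the least waste. Then $\mathbb Eq(0,y_x)$ is bounded on $A$, so

$$\Psi_r(u)\ge\beta'\cdot u-C',\qquad\beta'=\int_A\mathbb Es_x\,dP(x)\in P(A)\,S .$$

The slopes of the affine minorants of $\Psi_r$ form a convex set. As $S$ is arbitrary, its closure contains $(0,\infty)^K$, and hence so does its interior. This proves the growth claim. For the minima, choose $\beta$ with sum $\epsilon$. With $u=v+\theta\mathbf 1$ we then have

$$\Psi_r(u)-\epsilon\theta-\beta\cdot v=\Psi_r(u)-\beta\cdot u.\tag{10}$$

2. The inequality $1-e^{-I}\le I$ and the tail bound used in (8) give $\Psi_r(t\mathbf 1)=O(t^{m+1})$ as $t\downarrow0$. Take $\theta=t-\max_lv_l$. By monotonicity,

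$$D_r(v)\le\epsilon\max_lv_l-\epsilon t+O(t^{m+1}),$$

and the claim follows for small $t>0$.

3. Apply (10) with $\beta=b/(1+\eta^*)$. It shows that $F(v)\to-\infty$ as $|v|\to\infty$. By part 2, $F(0)>0$. It remains to show that $D_0$ is strictly convex.

Let $v\ne v'$, and let $u\ne u'$ be corresponding minimizing vectors in (9). Then $u$ has a positive coordinate, since otherwise $\theta\le-\max_lv_l$, contrary to part 2. The region where $u\cdot s-q(0,y)$ or $u'\cdot s-q(0,y)$ is positive has finite intensity. The subregion where they have strictly opposite signs has positive intensity.

With positive probability, $\mathcal N_x$ has exactly one point in the region, and that point lies in the subregion. On this event $Z_x(\frac{u+u'}2)<\frac12(Z_x(u)+Z_x(u'))$. Integrating gives $D_0(\frac{v+v'}2)<\frac12(D_0(v)+D_0(v'))$. □

### 4.2 Values and portfolios

The functions $D_r$ describe the premiums near $w^*$ on the scale $\delta$.

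**Lemma 4.3.** *Let $\bar w_n\in\Delta$ be random vectors, constant on $K$, with $\bar w_n\to w^*$. They may depend on the sample. Then, uniformly for $v$ in bounded subsets of $H$,*

$$\delta^{-1}\big(\Pi_n^r(\bar w_n+\delta v)-\epsilon\|\bar w_n\|_\infty\big)\to D_r(v),\qquad r=0,1.$$

*Proof.* W.h.p. the common value $L_n$ of $\bar w_n$ on $K$ equals $\|\bar w_n\|_\infty$. Let $(v,\theta)$ range over a bounded set, and put

$$w=\bar w_n+\delta v,\qquad\lambda=L_n-\delta\theta,\qquad u=v+\theta\mathbf 1 .$$

For $z=(s,y)$ we have $w\cdot z-\lambda|z|=\delta\,u\cdot s^+-\tilde q(z)$, where

$$\tilde q(z)=\sum_{l\in K}(w_l+\lambda)s_l^-+\sum_{l\notin K}(\lambda|y_l|-w_ly_l).$$

Fix $\gamma\in(0,\frac12)$. W.h.p. we have $|w-w^*|\le\gamma$ and $(1-\gamma)q\le\tilde q\le(1+\gamma)q$ for all these $(v,\theta)$. Then

$$(1+\gamma)Z_{n,i}\Big(\frac u{1+\gamma}\Big)\le\frac{M_i(w,\lambda)}\delta\le(1-\gamma)Z_{n,i}\Big(\frac u{1-\gamma}\Big).\tag{11}$$

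Use Lemma 4.1 and the continuity of $\Psi_r$, and let $\gamma\downarrow0$. This gives, uniformly,

$$\frac1{n\delta}\sum_i1_{A_r}(\xi_i)M_i(w,\lambda)\to\Psi_r(u).$$

For $r=1$ we must compare this sum with the one in (2). By (11), $M_i\le\delta\bar Z_i$, where $\bar Z_i=Z_{n,i}(T\mathbf 1)$ for a fixed large $T$. The square bracket in (2) lies in $[0,M_i]$. It equals $1_{A_1}(\xi_i)M_i$ outside the event

$$\Omega_i=\{|a-w^*\cdot\xi_i|\le\gamma|\xi_i|+\delta\bar Z_i\}.$$

So the two normalized sums differ by at most $\frac1n\sum_i\bar Z_i1_{\Omega_i}$. By Cauchy–Schwarz and Lemma 4.1, the limit superior of its expectation is at most $C'\,\mathbb P(|a-w^*\cdot\xi_1|\le\gamma|\xi_1|)^{1/2}$. This vanishes as $\gamma\downarrow0$.

We have shown that each objective in (2), reduced by $\epsilon L_n$ and divided by $\delta$, converges to $\Psi_r(v+\theta\mathbf 1)-\epsilon\theta$ uniformly on bounded sets. The objectives are convex in $\theta$. By (10), the limit tends to infinity with $|\theta|$, uniformly for bounded $v$. Hence the minimizers in $\theta$ lie w.h.p. in a fixed interval, and the minima converge uniformly. □

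We can now compare the two problems.

**Theorem 4.1.** *Assume (A1)–(A3) and $m=d-k\ge1$. Let $w_n$ and $w_n^\circ$ be optimal solutions of the full and the partial problem, which exist w.h.p. Then*

1. *$n^{1/m}(V_n^\circ-V_n)\to\Gamma\in(0,\infty)$.*
2. *W.h.p. $w_n$ is constant on $K$, whereas*
$$n^{1/m}(w^\circ_{n,l}-w^\circ_{n,l'})\to v_l^*-v_{l'}^*,\qquad l,l'\in K.$$
3. *If $\eta^*>0$, then*
$$n^{1/m}\Big(\sup_{Q\in\mathcal B}\mathbb E_Q(a-w_n^\circ\cdot X)_+-R\Big)\to\epsilon\max_{l\in K}v_l^*-D_1(v^*)>0 .$$

*Proof.* By Lemma 3.2 and the law of large numbers, the objective and constraint functions of both problems converge uniformly to those of (5). So w.h.p. both problems are strictly feasible with a fixed margin, and they have saddle points with bounded multipliers. By (A2) these saddle points converge to $(w^*,\eta^*)$.

Let $\eta_n\to\eta^*$ be any random nonnegative sequence. Write $\ell_n=\mathcal L_n(\cdot,\eta_n)$ and $\ell_n^\circ=\mathcal L_n^\circ(\cdot,\eta_n)$. By (A2) the maximizers of both functions tend to $w^*$. We claim that

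$$\max_\Delta\ell_n^\circ-\max_\Delta\ell_n=\delta(\Gamma+o_P(1)).\tag{12}$$

On the ball $|w-w^*|\le\gamma$, the $i$-th term of $ES_n$ is affine unless $|a-w^*\cdot\xi_i|\le\gamma|\xi_i|$. It is always $|\xi_i|$-Lipschitz. Hence, uniformly for $w,w'$ in any neighborhoods shrinking to $w^*$,

$$ES_n(w)-ES_n(w')=\nabla ES(w^*)\cdot(w-w')+o_P(1)|w-w'|.\tag{13}$$

Since $g\cdot v=b\cdot v$ on $H$, Lemma 4.3 and (13) yield

$$\ell_n^\circ(\bar w_n+\delta v)-\ell_n(\bar w_n)=\delta(F(v)+o_P(1))\tag{14}$$

uniformly for bounded $v$, for every sequence $\bar w_n$ as in that lemma.

For the lower bound in (12), let $w$ maximize $\ell_n$. Write $w=\bar w+v$, where $\bar w$ arises by averaging the coordinates in $K$, so that $v\in H$. By (13),

$$0\le\ell_n(w)-\ell_n(\bar w)=-\sum_{l\in K}b_l\big(\max_{l'\in K}v_{l'}-v_l\big)+o_P(1)|v|\le-\big(\tfrac12\min_lb_l-o_P(1)\big)|v|.$$

By (A3), $v=0$ w.h.p., so the maximizer is constant on $K$. Using it as the base point in (14), with the direction $v^*$, gives the lower bound.

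For the upper bound, write a maximizer of $\ell_n^\circ$ in the same way as $\bar w_n+\delta v_n$. Then $\bar w_n\to w^*$, and $v_n$ maximizes the concave function $v\mapsto\ell_n^\circ(\bar w_n+\delta v)$. Its domain contains any given bounded subset of $H$ w.h.p. Concavity, (14) and the uniqueness of $v^*$ force $v_n\to v^*$. Therefore

$$\max\ell_n^\circ=\ell_n(\bar w_n)+\delta(\Gamma+o_P(1))\le\max\ell_n+\delta(\Gamma+o_P(1)),$$

and (12) is proved.

If $\eta_n$ is a multiplier of the full problem, weak duality shows that $V_n^\circ-V_n$ is at most the left side of (12). If $\eta_n$ is a multiplier of the partial problem, it is at least the left side. This proves part 1. For these two choices $w_n$ and $w_n^\circ$, respectively, are among the maximizers studied above, which proves part 2.

If $\eta^*>0$, the partial constraint is w.h.p. active, so $ES_n(w_n^\circ)+\Pi_n^1(w_n^\circ)=R$. The excess in part 3 is then

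$$\epsilon\|w_n^\circ\|_\infty-\Pi_n^1(w_n^\circ)=\delta\big(\epsilon\max_lv_{n,l}-D_1(v_n)+o_P(1)\big).$$

Its normalized limit is positive by Lemma 4.2. □

**Remark:** The tie among the largest weights can indeed be broken. Suppose that $\eta^*=0$ and that the law of $\xi_1-\mu$ is invariant under permutations of $K$, as for equicorrelated normal returns with equal variances. Then $\mu_l>\mu_{l'}$ implies $v_l^*>v_{l'}^*$ for $l,l'\in K$.

To see this, note that translating $P$ does not change $\Psi_0$, so $\Psi_0$ is symmetric. It is differentiable, because almost surely there is no tie in the maximum defining $Z_x(u)$. Some $u^*=v^*+\theta\mathbf 1$ maximizes $b\cdot u-\Psi_0(u)$, so $b=\nabla\Psi_0(u^*)$. Now $u_l^*=u_{l'}^*$ would give $b_l=b_{l'}$. If $u_l^*<u_{l'}^*$, exchanging the two coordinates would increase the objective.

**Remark:** Some tail condition is necessary. Let the returns be independent and integrable, with lower tails at least of order $t^{-\nu}$, where $1<\nu<m$. The scenario with the smallest $l$-th return has that return of size at least of order $n^{1/\nu}$ and all other returns $O_P(1)$. Under strict feasibility, (4) gives $V_n^\circ-V_n=O_P(n^{-1/\nu})$, which is smaller than the order in Theorem 4.1.

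### 4.3 The uniform portfolio

Suppose that (A2) and (A3) hold with $k=d$. Then $w^*=\mathbf 1/d$ maximizes $\mathcal L(\cdot,\eta)$ for all $\eta\ge0$ near $\eta^*$. The multiplier is unique, so the constraint must be slack and $\eta^*=0$. The next theorem therefore covers the remaining case.

**Theorem 4.2.** *Let $P$ have full support and a finite mean. Assume that $ES(\mathbf 1/d)+\epsilon/d<R$ and that $b_l=\mu_l-\mathbf 1\cdot\mu/d+\epsilon/d>0$ for all $l$. Then w.h.p. $V_n^\circ=V_n$, and $\mathbf 1/d$ is the unique solution of both problems.*

*Proof.* Call $\beta\in\mathbb R_+^d$ realizable if some $Q$ supported on the scenarios has mean $\mu_n-\beta$ and $d_K(\hat P_n,Q)\le|\beta|$. The realizable vectors form a convex set.

Fix $\beta\in(0,\infty)^d$ and a large $T$. W.h.p. some scenario $y$ has $|y+T\beta|\le1$. Move mass $1/(nT)$ to $y$ from each $\xi_i$ with $|\xi_i|\le\sqrt T$. All the displacements $\xi_i-y$ are nonnegative, so this realizes a vector

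$$\hat P_n(|x|\le\sqrt T)\,\beta+O(T^{-1/2}).$$

Apply this to the vertices of a simplex in $(0,\infty)^d$ that has $b$ in its interior. It follows that w.h.p. a fixed neighborhood of $b$ is realizable.

Put $\tau_n=(\mathbf 1\cdot\mu_n-\epsilon)/d$. For a small fixed $t>0$, w.h.p. all the vectors

$$\beta=\mu_n-\tau_n\mathbf 1+t(w-\mathbf 1/d),\qquad w\in\Delta,$$

are realizable, and they satisfy $|\beta|=\epsilon$. So the partial objective at $w$, and a fortiori the full one, is at most

$$w\cdot(\mu_n-\beta)=\tau_n-t\|w-\mathbf 1/d\|_2^2 .$$

The portfolio $\mathbf 1/d$ is w.h.p. feasible for both problems, and its full objective value is $\tau_n$. □

## 5 A growing number of assets

We now drop the shortfall constraint and (A1)–(A3). Instead assume that $\int e^{t|x|}dP<\infty$ for all $t$. The market consists of $N$ independent copies of $P$, so the scenarios $\xi_i=(\xi_i^1,\dots,\xi_i^N)$ have law $P^{\otimes N}$ on $\mathbb R^{dN}$. The radius of $\mathcal B$ and $\mathcal B^\circ$ is $N\epsilon$. We let $N\to\infty$ with

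$$\frac{\log n}N\to\alpha\in[0,\infty),\qquad\frac nN\to\infty.\tag{15}$$

The second condition matters only for $\alpha=0$. By Chebyshev's inequality it gives, for Lipschitz $f:\mathbb R^d\to\mathbb R$,

$$\max_{h\le N}\Big|\frac1n\sum_if(\xi_i^h)-\int f\,dP\Big|\to0.\tag{16}$$

Averaging a portfolio over the copies does not increase its largest weight. With (16), this shows that $V_n\to\tau$, the number defined in (6).

To describe the partial problem, let $\mathcal C_\alpha$ be the set of probability measures $\pi$ on $\mathbb R^d\times\mathbb R^d$ that have first marginal $P$ and relative entropy $KL(\pi):=KL(\pi\,|\,P\otimes P)\le\alpha$. With $\pi_2$ the second marginal, put

$$\mathcal E_\alpha=\Big\{(1-p)P+p\,\pi_2:\ \pi\in\mathcal C_\alpha,\ 0\le p\le1,\ p\int|x-y|\,d\pi\le\epsilon\Big\}.$$

Thus a fraction $1-p$ of the mass stays in place, and the rest moves under an entropy bound.

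The inequality $\int\phi\,d\pi\le KL(\pi)+\log\int e^\phi\,d(P\otimes P)$ shows that $|x|+|y|$ is uniformly integrable over $\mathcal C_\alpha$. Hence $\mathcal C_\alpha$ is convex and weakly compact, and integrals of Lipschitz functions are continuous on it. The set $\mathcal E_\alpha$ is convex, and the extrema over it below are attained.

We first construct distributions in $\mathcal B^\circ$ that imitate elements of $\mathcal E_\alpha$.

**Lemma 5.1.** *Let $Q=(1-p)P+p\pi_2$, where $\pi\in\mathcal C_\alpha$, $KL(\pi)<\alpha$, $0\le p<1$ and $p\int|x-y|\,d\pi<\epsilon$. There are $Q_N$, w.h.p. in $\mathcal B^\circ$, such that for every Lipschitz $f$*

$$\max_{h\le N}\Big|\mathbb E_{Q_N}f(X^h)-\int f\,dQ\Big|\to0 .$$

*Proof.* Choose $\alpha'$ with $KL(\pi)<\alpha'<\alpha$, and let $\chi=d\pi/d(P\otimes P)$. Let $S_N$ be the set of $(x,y)$ with

$$\prod_h\chi(x^h,y^h)\le e^{N\alpha'}\qquad\text{and}\qquad|x-y|\le N^2 .$$

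Let $\chi_N$ equal this product on $S_N$ and zero elsewhere. By the law of large numbers, $\pi^{\otimes N}(S_N)\to1$. For $i\ne j$, move from $\xi_i$ to $\xi_j$ the mass

$$t_{ij}=\frac{p\,\chi_N(\xi_i,\xi_j)}{n(n-1)} .$$

Given $\xi_i$, the variables $\chi_N(\xi_i,\xi_j)$ are independent, lie in $[0,e^{N\alpha'}]$ and have mean at most one. Since $p<1$, Bernstein's inequality gives

$$\mathbb P\Big(\sum_{j\ne i}t_{ij}>\frac1n\Big)\le\exp\big(-c_p(n-1)e^{-N\alpha'}\big)=o(1/n)$$

with $c_p>0$. So w.h.p. no scenario gives away more mass than it has, and the plan defines a distribution $Q_N$.

For $|\phi(x,y)|\le C|x-y|$ put $U_h=\sum_{i\ne j}t_{ij}\phi(\xi_i^h,\xi_j^h)$. Its mean is $p\int_{S_N}\phi(x^h,y^h)\,d\pi^{\otimes N}$, which does not depend on $h$ and tends to $p\int\phi\,d\pi$. Terms with disjoint index pairs are independent, so

$$\operatorname{Var}U_h\le4C^2N^4e^{N\alpha'}/n=o(1/N).$$

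Hence $\max_h|U_h-p\int\phi\,d\pi|\to0$. The choice $\phi=|x-y|$ shows that the total cost $\sum_hU_h$ is w.h.p. below $N\epsilon$. The choice $\phi=f(y)-f(x)$, together with (16), gives the stated convergence. □

For $\alpha>0$ these measures $Q$ approximate every element of $\mathcal E_\alpha$ on any finite family of Lipschitz functions. Indeed, one first decreases $p$ slightly and then mixes $\pi$ with a sufficiently small multiple of $P\otimes P$.

Define

$$\varphi_\alpha(w)=\min_{Q\in\mathcal E_\alpha}\mathbb E_Q(w\cdot X),\qquad\tau(\alpha)=\max_{w\in\Delta}\varphi_\alpha(w)=\min_{Q\in\mathcal E_\alpha}\max_l\mathbb E_QX_l,$$

where the last equality is the minimax theorem.

**Theorem 5.1.** *Let $P$ have all exponential moments, let the radius be $N\epsilon$, and assume (15).*

1. *For every Lipschitz $f:\mathbb R^d\to\mathbb R$,*
$$\max_{Q\in\mathcal B^\circ}\mathbb E_Q\Big[\frac1N\sum_hf(X^h)\Big]\to\max_{Q\in\mathcal E_\alpha}\int f\,dQ .$$
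2. *Without the shortfall constraint, $V_n^\circ\to\tau(\alpha)$. If $(w^1,\dots,w^N)$ solves the partial problem, the distance from $\sum_hw^h$ to the set of maximizers of $\varphi_\alpha$ on $\Delta$ tends to zero.*

*Proof.* 1. The lower bound follows from Lemma 5.1 if $\alpha>0$. If $\alpha=0$, then $\mathcal E_0=\{P\}$ and we use $\hat P_n$.

For the upper bound, take $\lambda\ge0$ and $t>0$, and put

$$G(x,y)=f(y)-f(x)-\lambda|x-y|,\qquad\Lambda(x)=\log\int e^{tG(x,y)}dP(y).$$

The function $\Lambda$ has at most linear growth. We claim that

$$\max_{Q\in\mathcal E_\alpha}\int f\,d(Q-P)=\inf_{\lambda\ge0,\ t>0}\Big\{\lambda\epsilon+\frac1t\Big(\alpha+\int\Lambda\,dP\Big)_+\Big\}.\tag{17}$$

For $\alpha=0$ both sides vanish, as one sees from $\lambda=0$ and $t\downarrow0$. Let $\alpha>0$. The measures $p\pi$ form a convex set, and $p=0$ satisfies the cost constraint strictly. By Lagrange duality the left side of (17) equals

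$$\min_{\lambda\ge0}\Big\{\lambda\epsilon+\Big(\max_{\pi\in\mathcal C_\alpha}\int G\,d\pi\Big)_+\Big\}.$$

The measure $P\otimes P$ satisfies the entropy constraint strictly, so we may dualize that constraint too. The Gibbs variational formula, applied to the conditional laws of $y$ given $x$, gives

$$\sup_\pi\Big\{\int G\,d\pi-\frac1tKL(\pi)\Big\}=\frac1t\int\Lambda\,dP,$$

where $\pi$ has first marginal $P$ and finite entropy. The dual function is convex and lower semicontinuous in the multiplier $1/t$, so omitting the multiplier zero does not change its infimum. This proves (17).

Now use the multiplier $\lambda/N$ in (3). The maximum over $\mathcal B^\circ$ exceeds the empirical mean by at most $\lambda\epsilon+\frac1n\sum_iY_i$, where

$$Y_i=\max_j\frac1N\sum_hG(\xi_i^h,\xi_j^h).$$

The variable

$$W_i=\frac1n\sum_{j\ne i}\exp\Big(\sum_h\big[tG(\xi_i^h,\xi_j^h)-\Lambda(\xi_i^h)\big]\Big)$$

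has expectation at most one. The index $j=i$ contributes zero to the maximum in $Y_i$, and $\log W_i\le W_i$. Therefore

$$tY_i\le\Big(\frac{\log n}N+\frac1N\sum_h\Lambda(\xi_i^h)+\frac{W_i}N\Big)_+ .$$

The right side tends in $L^1$ to $(\alpha+\int\Lambda\,dP)_+$, and its law does not depend on $i$. Averaging over $i$ and using (16) and (17) proves part 1.

2. Consider the portfolios $(w/N,\dots,w/N)$ with $w\in\Delta$. Part 1 with $f(x)=-w\cdot x$ gives $V_n^\circ\ge\tau(\alpha)-o_P(1)$.

Conversely, fix $\gamma>0$. If $\alpha>0$, compactness of $\Delta$ provides finitely many measures $Q$ as in Lemma 5.1 such that the minimum of $\mathbb E_Q(w\cdot X)$ over them is at most $\varphi_\alpha(w)+\gamma$ on $\Delta$. The corresponding $Q_N$ approximate all $dN$ means uniformly. So w.h.p. the partial objective of *every* portfolio $(w^1,\dots,w^N)$ is at most $\varphi_\alpha(\sum_hw^h)+2\gamma$. For $\alpha=0$ the same bound follows from (16). Since $\varphi_\alpha$ is continuous on $\Delta$, both assertions follow. □

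The limit shows how many scenarios are needed and which assets are dropped.

**Corollary 5.1.** *In the setting of Theorem 5.1 we have $\tau(\alpha)\ge\tau$, and the following hold.*

1. *$\tau(0)=\max_l\mu_l$. Thus, with subexponentially many scenarios, the partial problem has the same limit value as the problem without robustification.*
2. *If $P$ has a density and $\mu_l\le\tau$ for some $l$, then $\tau(\alpha)>\tau$ for every finite $\alpha$.*
3. *Let $d=1$, let $P$ have no atoms, and let*
$$\epsilon\le\epsilon_0:=\int\big(x-\mathbb E_P[X\mid X\le x]\big)\,dP(x).$$
*Then $\tau(\alpha)=\tau$ if and only if $\alpha\ge1$.*
4. *If the coordinates of $P$ are independent and symmetric about their means, every maximizer of $\varphi_\alpha$ on $\Delta$ vanishes on $\{l:\mu_l<\tau(\alpha)\}$.*

*Proof.* The inequality follows from $V_n^\circ\ge V_n$, and part 1 from $\mathcal E_0=\{P\}$.

Suppose that $\tau(\alpha)=\tau$, and put $K=\{l:\mu_l>\tau\}$. Some admissible pair $(p,\pi)$ then satisfies $p\int(x_l-y_l)\,d\pi\ge\mu_l-\tau$ for all $l$. Summing over $K$ gives

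$$\epsilon\le p\int\sum_{l\in K}(x_l-y_l)\,d\pi\le p\int|x-y|\,d\pi\le\epsilon .$$

So $p>0$, and $\pi$-almost surely $y_l\le x_l$ for $l\in K$ and $y_l=x_l$ for $l\notin K$. Under the hypotheses of part 2 this contradicts $\pi\ll P\otimes P$.

In part 3 it means that the conditional law of $y$ given $x$ lives on $(-\infty,x]$. Hence

$$\alpha\ge KL(\pi)\ge-\int\log P((-\infty,x])\,dP(x)=-\int_0^1\log t\,dt=1 .$$

Conversely, let the conditional law be $P$ conditioned on $(-\infty,x]$. This coupling has entropy $1$, and both its mean displacement and its cost equal $\epsilon_0$. Taking $p=\epsilon/\epsilon_0$ gives $\tau(\alpha)=\mu-\epsilon=\tau$ for $\alpha\ge1$.

For part 4, the function $\Pi(w)=w\cdot\mu-\varphi_\alpha(w)$ is sublinear on $\mathbb R^d$. Reflecting $x_l$ and $y_l$ about $\mu_l$ shows that it is even in each coordinate. So setting a coordinate to zero does not increase $\Pi$. Suppose that a maximizer $w$ has $w_l>0$ and $\mu_l<\tau(\alpha)$. Then $w'=w-w_le_l$ satisfies

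$$w'\cdot(\mu-\tau(\alpha)\mathbf 1)-\Pi(w')>0 .$$

Thus $w'\ne0$ and $\varphi_\alpha(w'/|w'|)>\tau(\alpha)$, a contradiction. □

**Remark:** By the example in Section 4, the limit of the full problem holds every asset with $\mu_l>\tau$. Under the hypotheses of part 4, the limit of the partial problem drops all assets with $\tau<\mu_l<\tau(\alpha)$. This is a mechanism for the weaker diversification observed in [16].

## 6 Conclusion

Under (A1)–(A3), the expectation expressed in [16] is correct for a fixed number of assets. The difference between partial and full robustification has exact order $n^{-1/(d-k)}$, so only the assets below the largest weight enter the exponent. If there are no such assets, the difference is zero with high probability. The same scale governs the loss of equal weights and the violation of a shortfall constraint with positive multiplier.

For many independent copies of a light tailed market, keeping the scenarios fixed imposes an entropy budget of $\log n$ on the transport. Subexponentially many scenarios then have no effect on the limit value. Even for $N$ i.i.d. continuously distributed assets and a small radius per asset, $e^{(1+o(1))N}$ scenarios are needed to reach the value of the full problem.

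Radii that shrink with $n$, and the shortfall constraint for a growing number of assets, are not covered by these results.
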